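# Generalized Resubstitution for Interpolating Rules: One Continuous Degree of Freedom Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized resubstitution estimates the error of a predictor from its training sample, without refitting, by averaging the loss under a smoothed empirical measure. We determine when this can work for rules that interpolate. Consider predictors whose gradient is at most a constant divided by the distance to the training sample. Such predictors can fit any labels. We construct one data-driven Gaussian bolstering estimator that is consistent for all these rules whenever the features have a continuous degree of freedom, that is, whenever their law charges no purely unrectifiable set. No density, manifold or VC dimension is assumed. For nonatomic features the condition is necessary: when it fails, no function of the sample and the fitted predictor is consistent under all small bi-Lipschitz distortions of the features. The class of rules is sharp as well: the constant can be allowed to diverge, however slowly, if and only if the features have a Lebesgue density.

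## 1 Introduction

A prediction rule turns a training sample $S_n$ into a predictor $\psi_n$, whose error on new data must then be assessed. A test set does this at the cost of data. Cross-validation and wild refitting (Wainwright, 2025) do it at the cost of training again. The cheapest estimators use only $S_n$ and $\psi_n$, and we call them *single-fit* estimators. The simplest one, resubstitution, returns zero for every rule that interpolates.

Bolstered resubstitution (Braga-Neto and Dougherty, 2004) replaces each training point by a kernel whose width is calibrated by nearest-neighbor distances. Ghane and Braga-Neto (2022) allowed arbitrary empirical measures, and Marcondes and Braga-Neto (2024) carried the idea to regression. Their consistency theorems assume a finite VC dimension. For a bounded loss, plain resubstitution is already consistent on such hypothesis spaces. The main promise of smoothing, raised by Marcondes and Braga-Neto in their closing discussion, concerns models that overfit, and it is not covered by that theory.

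Two extreme cases are understood. If the features have a Lebesgue density, kernel smoothing converges in total variation (Devroye, 1983), which suffices for all rules. Over arbitrary distributions, no empirical measure converges in total variation (Devroye and Györfi, 1990), and single-fit generalization bounds cannot be uniformly tight (Gastpar et al., 2024); see also Talwar (2026).

Many feature distributions lie between these extremes, because of discrete coordinates, constraints or low intrinsic dimension. For regular densities on a cube or a smooth manifold, smoothing is known to improve on the empirical measure in Wasserstein distance (Niles-Weed and Berthet, 2022; Divol, 2022; Lee and Luo, 2026). Those results give sufficient conditions. Here we find the exact one.

Our contributions are the following:

- We construct a Gaussian bolstering estimator that is consistent for every rule that is regular at the nearest-neighbor scale, and for every distribution whose features have a continuous degree of freedom.
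- We prove that this condition on the features is necessary, not only for bolstering but for all single-fit estimators.
- We prove that for singular features no single-fit estimator can go beyond the nearest-neighbor scale by any prescribed diverging factor.

Sections 2 and 3 describe the setting, Section 4 states the main results, and Section 5 defines the kernels. Section 6 concludes. The proofs are in Appendices A to C.

## 2 Background

Let $(X,Y)$ have law $\nu$ on $\mathbb R^d\times[0,1]$, and let $\mu$ be the law of $X$. The sample $S_n=\{(X_i,Y_i)\}_{i\le n}$ is i.i.d. from $\nu$ and independent of $(X,Y)$. A measurable rule maps $S_n$ to a Borel function $\psi_n:\mathbb R^d\to[0,1]$, with error
$$\varepsilon_n=\int (y-\psi_n(x))^2\,d\nu(x,y).$$
A generalized resubstitution estimator replaces $\nu$ in this integral by an empirical measure $\nu_n$. Gaussian bolstering uses
$$\nu_n=\frac1n\sum_{i=1}^n N(X_i,K_i)\otimes\delta_{Y_i},\tag{1}$$
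where the kernels $K_i$ are positive semidefinite matrices and $\delta_{Y_i}$ is a point mass.

A single-fit estimator is any sequence of maps $\hat\varepsilon_n(S_n,\psi)\in[0,1]$ that are Borel when $\psi$ ranges over continuous functions. This includes generalized resubstitution with measures that depend on $\psi_n$. We call the estimator *consistent* for a rule and a distribution if $\mathbb E|\hat\varepsilon_n(S_n,\psi_n)-\varepsilon_n|\to0$.

Throughout, $B(x,r)$ is a closed Euclidean ball, and
$$\delta_n(x)=\min_{i\le n}|x-X_i|$$
is the distance to the sample.

## 3 Rules and distributions

### 3.1 Regularity at the nearest-neighbor scale

If $\psi$ is locally Lipschitz away from the sample, its *roughness* is
$$R_n(\psi)=\operatorname*{ess\,sup}_x\ \delta_n(x)\,|\nabla\psi(x)|.$$
Otherwise we set $R_n(\psi)=\infty$. A rule has roughness at most $L_n$ if $R_n(\psi_n)\le L_n$ for every $n$ and every sample.

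Bounded roughness does not limit overfitting. For $a>0$, the inverse-distance interpolant (Shepard, 1968)
$$\psi_n(x)=\frac{\sum_iY_i|x-X_i|^{-a}}{\sum_i|x-X_i|^{-a}}$$
fits any labels at distinct points. Its roughness is at most $a$, because the logarithm of each weight has gradient at most $a/\delta_n(x)$. The case $a=d$ is the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998).

Our positive result needs less than bounded roughness. A rule is *regular* for $\nu$ if, for every $a>0$,
$$\lim_{\eta\to0}\limsup_{n\to\infty}\ \mathbb P\Big(\sup_{|x-X|\le\eta\delta_n(X)}|\psi_n(x)-\psi_n(X)|>a\Big)=0.\tag{2}$$
If the roughness is at most $L$, this supremum is at most $L\eta/(1-\eta)$, so the rule is regular for every $\nu$. Condition (2) also holds if $\operatorname{Lip}(\psi_n)\delta_n(X)$ is bounded in probability. On a compact $s$-dimensional $C^1$ manifold, this covers neural networks of any size with Lipschitz constant $O(n^{1/s})$.

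### 3.2 Continuous degrees of freedom

A Borel set is *purely unrectifiable* if its intersection with every Lipschitz curve has length zero. We say that $\mu$ has a *continuous degree of freedom* if it gives mass zero to every such set.

Equivalently, one can write $X=\gamma(U)$, where $\gamma$ is a random Lipschitz curve, the real variable $U$ has a density given $\gamma$, and $\gamma'(U)\ne0$ almost surely. One implication is the area formula, and the other follows from Lemma 6 below.

The condition holds for densities on $C^1$ manifolds of positive dimension and for arbitrary mixtures of them. It also holds as soon as one feature has a conditional density given the others. It is not a condition on dimension. A Cantor measure times a uniform distribution satisfies it, whereas a product of $d$ Cantor measures does not, even when its dimension is close to $d$.

## 4 Consistency of generalized resubstitution error estimators

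### 4.1 A sufficient condition

**Theorem 1.** *The Gaussian bolstering estimator of Section 5, whose kernels depend only on $S_n$, is consistent for every $\nu$ whose feature marginal has a continuous degree of freedom and every rule that is regular for $\nu$.*

Nothing is assumed about the conditional law of $Y$. The next example shows that the shape of the kernels matters.

**Example (spherical kernels).** Let $X$ be uniform on $[0,1]\times\{0\}$ and let $Y=0$. The predictor $\psi_n(x)=|x_2|/\delta_n(x)$, set to zero on the sample, has roughness at most $2$ and error zero. Since $\delta_n(x)\le|x-X_i|$, any nonzero spherical kernels give a bolstered error of at least $1/2$. This includes the spherical method of moments kernels of Marcondes and Braga-Neto (2024). ∎

### 4.2 Necessary and sufficient conditions

An impossibility statement must involve a family of marginals, since a single $\mu$ could be built into the estimator. We let the coordinates be unknown up to a bounded distortion. Let $\mathcal D(\mu)$ be the set of laws $\nu$ whose feature marginal is the image of $\mu$ under a bi-Lipschitz homeomorphism of $\mathbb R^d$. A class of rules is *estimable over* $\mathcal D(\mu)$ if one single-fit estimator is consistent for every rule in the class and every $\nu\in\mathcal D(\mu)$. No uniformity is required.

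**Theorem 2.** *Let $\mu$ be nonatomic, and let $L_n$ be any positive sequence tending to infinity.*

*(a) The rules of bounded roughness are estimable over $\mathcal D(\mu)$ if and only if $\mu$ has a continuous degree of freedom.*

*(b) The rules of roughness at most $L_n$ are estimable over $\mathcal D(\mu)$ if and only if $\mu$ has a Lebesgue density. In that case the class of all rules is estimable.*

*Whenever one of these classes is estimable, a Gaussian bolstering estimator suffices.*

Necessity follows from a stronger statement, in which the labels are noiseless and only one coordinate is slightly distorted.

**Proposition 3.** *Let $\mu$ be nonatomic and $0<\eta\le1/2$. Suppose that either*

*(a) $\mu$ charges a purely unrectifiable set and $L_n=240$, or*

*(b) $\mu$ has no Lebesgue density and $0<L_n\to\infty$.*

*For every single-fit estimator there are a coordinate vector $e$, an $\eta$-Lipschitz function $f$, and a rule of roughness at most $L_n$ with the following property. If $X=X^0+f(X^0)e$ with $X^0\sim\mu$, and $Y=0$, then the rule has zero training error and the estimator is not consistent.*

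The proofs rely on ideas from geometric measure theory. We decompose measures along curves as Alberti and Marchese (2016) do. The flattening used in (a) is a version of the width construction of Alberti, Csörnyei and Preiss (2010); see also Bate (2020). Part (b) uses a theorem of De Philippis and Rindler (2016), through the non-closability of the gradient studied by Alberti, Bate and Marchese (2025).

## 5 Estimation of the kernel in Gaussian bolstering

### 5.1 A transport criterion

The method of moments asks that a bolstered point and a test point lie at the same mean distance from the sample. We ask for more: that they can be coupled at a distance negligible relative to the distance from the sample.

For a nonnegative 1-Lipschitz function $\sigma$, put
$$D_\sigma(x,x')=\frac{|x-x'|}{|x-x'|+\sigma(x)+\sigma(x')},$$
with $D_\sigma(x,x)=0$. This is a metric. The triangle inequality follows from the monotonicity of $u\mapsto u/(u+c)$ and the Lipschitz property of $\sigma$. For $u=|x-x'|>0$ we also have
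$$\frac{u}{2(u+\sigma(x))}\le D_\sigma(x,x')\le\frac{u}{u+\sigma(x)}.\tag{3}$$

Let $W_n$ be the 1-Wasserstein distance for the metric $D_{\delta_n}(x,x')+|y-y'|$. This metric is separable and has the usual Borel sets. By Kantorovich–Rubinstein duality (Dudley, 2002, Theorem 11.8.2), $W_n$ is both the infimal expected distance under a coupling and the supremal difference between integrals of a 1-Lipschitz function.

### 5.2 Candidate kernels

Fix a countable set $\mathcal W$ of smooth compactly supported vector fields that is uniformly dense in $C_c(\mathbb R^d;\mathbb R^d)$. For $k\in\mathbb N$ and $w\in\mathcal W$, let $\nu_n^{k,w}$ be the measure (1) with
$$K_i=\delta_{\lceil n/k\rceil}(X_i)^2\;w(X_i)w(X_i)^{\mathsf T}.\tag{4}$$
Each point is spread along one direction, by an amount proportional to its distance from a subsample. Kernels aligned with the data go back at least to Vincent and Bengio (2003).

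**Proposition 4.** *If $\mu$ has a continuous degree of freedom, then*
$$\inf_{k,w}\ \limsup_{n\to\infty}\ \mathbb E\,W_n(\nu_n^{k,w},\nu)=0.$$

### 5.3 Minimum distance selection

We choose among the candidates by the method of Yatracos (1985). Enumerate the pairs as $(k_j,w_j)$, and for $n\ge3$ put $n'=n-\lceil\sqrt n\rceil$.

1. Build $\nu^{(j)}=\nu_{n'}^{k_j,w_j}$, for $j\le n$, from the first $n'$ observations.
2. For each $j,j'\le n$, choose a $[0,2]$-valued 1-Lipschitz function that attains $W_{n'}(\nu^{(j)},\nu^{(j')})$ to within $1/n$. Call the set of these functions $\mathcal G$.
3. Select the first $j$ that minimizes
$$\max_{g\in\mathcal G}\Big|\int g\,d\nu^{(j)}-\frac1{n-n'}\sum_{i>n'}g(X_i,Y_i)\Big|.$$
4. Define $\nu_n$ by (1), with $K_i=\delta_{\lceil n'/k_j\rceil}(X_i)^2w_j(X_i)w_j(X_i)^{\mathsf T}$ for all $i\le n$.

Step 2 can be done measurably. It suffices to search a fixed list of truncated finite minima of distance functions plus rational constants, with centers formed from rational points and the first $n'$ observations.

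**Proposition 5.** *If $\mu$ has a continuous degree of freedom, then $\mathbb E\,W_n(\nu_n,\nu)\to0$.*

## 6 Discussion

Single-fit error estimation has three regimes for nonatomic features. With a density, it is possible for all rules. With a continuous degree of freedom but no density, it is possible exactly down to the nearest-neighbor scale, which is enough for interpolation. Without a continuous degree of freedom, it fails already at that scale. Gaussian bolstering attains both positive results.

These conclusions concern convergence in mean, and the selection procedure was designed for generality rather than speed. No rate in Proposition 5 holds throughout $\mathcal D(\mu)$ when $\mu$ is singular, since a rate would permit a diverging roughness and contradict Theorem 2(b). The rules in Proposition 3 are tailored to the distribution, and that proposition does not restrict estimators that know or rerun the rule. Efficient kernel selection is a natural next problem.

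## Appendix A. Measures carried by curves

In this appendix $\mu$ has a continuous degree of freedom, and $C$ denotes constants that depend only on $d$.

Put $\Lambda=2\sqrt d$. For $i\le d$ and $q\in\mathbb N$, let $\Gamma_{i,q}$ be the compact set of $\Lambda$-Lipschitz maps $\gamma:[-q,q]\to\mathbb R^d$ with $\gamma_i(t)=t$ and $|\gamma(0)|\le q$. We call these maps *graphs*. Let $m_\gamma(A)$ be the time that $\gamma$ spends in $A$.

**Lemma 6.** *There is a finite measure $P$ on graphs such that $\lambda=\int m_\gamma\,dP(\gamma)$ is a probability measure and $\mu\ll\lambda$. There is also a Borel field $v$ of unit vectors such that, for every bounded Borel function $u$,*
$$\lim_{r\to0}\ \sup\Big\{\Big|\int u\;v\cdot\nabla f\,d\mu\Big|:\ f\in C^1,\ |\nabla f|\le1,\ |f|\le r\Big\}=0.\tag{5}$$

*Proof.* We use the Glicksberg–König–Seever decomposition (Rudin, 1980, Theorem 9.4.4). Given a convex weak\*-compact set of probability measures on a compact metric space, every finite measure is the sum of two parts. The first is absolutely continuous with respect to some member of the set. The second is concentrated on a Borel set that is null for every member.

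Apply this to the normalized mixtures of the measures $m_\gamma$, $\gamma\in\Gamma_{i,q}$, which live in a common compact set. We obtain a mixture $\lambda_{i,q}=\int m_\gamma\,dP_{i,q}$ and a Borel set $N_{i,q}$, null for all these $m_\gamma$, outside of which $\mu\ll\lambda_{i,q}$.

The set $\bigcap N_{i,q}$ is purely unrectifiable. Indeed, a Lipschitz curve is covered up to length zero by countably many regular $C^1$ arcs, and each such arc is locally contained in a graph. Hence this set is $\mu$-null, and we may take $\lambda=\sum c_{i,q}\lambda_{i,q}$ with suitable $c_{i,q}>0$.

Now fix $(i,q)$ and define a vector field $\tau$ by
$$\int\phi\,\tau\,d\lambda_{i,q}=\iint\phi(\gamma(t))\,\gamma'(t)\,dt\,dP_{i,q}(\gamma).$$
Then $\tau_i=1$ and $|\tau|\le\Lambda$. For $\phi\in C_c^1$, integration by parts along each graph gives
$$\Big|\int\phi\,\tau\cdot\nabla f\,d\lambda_{i,q}\Big|\le C_\phi\|f\|_\infty .$$
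By density, for each $\phi\in L^1(\lambda_{i,q})$ the left side tends to zero with $\|f\|_\infty$, uniformly over $|\nabla f|\le1$.

Partition $\mathbb R^d$, up to a $\mu$-null set, into Borel sets $E_{i,q}\subset N_{i,q}^c$, and put $v=\tau/|\tau|$ on $E_{i,q}$. Then (5) holds for the integral over each $E_{i,q}$. Finitely many of these sets carry all but an arbitrarily small mass, so (5) follows. ∎

Define
$$\rho_t(x)=\inf\{r:\lambda(B(x,r))\ge t\}.$$
This radius is positive because $\lambda$ is nonatomic. It tends to zero with $t$ for $\mu$-almost every $x$. If $\rho_t(x)\le1$, let $Q_t(x)$ be the half-open dyadic cube containing $x$ with side in $[\rho_t(x),2\rho_t(x))$. We write $3Q$ for the union of $Q$ and its neighbors of the same size.

**Lemma 7.** *Let $b,K\ge1$ and $t>0$.*

*(a) $\rho_{bt}(x)\le4\Lambda b\,\rho_t(x)$ whenever the right side is at most $1$.*

*(b) There are at most $C/t$ distinct cubes $Q_t(x)$.*

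*(c) $\lambda\{x:\rho_{bt}(x)\le\min(1,K\rho_t(x))\}\le CK^d/b$.*

*(d) For each $\xi>0$ there is $A\ge1$ such that, for all large $n$,*
$$\mathbb P\big(\rho_{1/(An)}(X)\le\delta_n(X)\le\rho_{A/n}(X)\big)\ge1-\xi .$$

*Proof.* (a) Let $s=\rho_t(x)$ and $r=4\Lambda bs$. A graph spends time at most $2s$ in $B(x,s)$, so the graphs meeting this ball have weight at least $t/(2s)$. Each of them spends time at least $(r-s)/\Lambda\ge2bs$ in $B(x,r)$.

(b) Since $\lambda(3Q_t(x))\ge t$, some cube of $3Q_t(x)$ has mass at least $3^{-d}t$. It therefore suffices to show that, for every $t$, at most $C/t$ dyadic cubes of side at most $1$ have mass at least $t$.

Choose an integer $p$ with $2^p\ge(3^d+1)\Lambda$, and put $t'=2^{-p}t$. For a dyadic cube $Q$, define
$$G(Q)=\sum_{Q'}\min(\lambda(Q'),t')-\min(\lambda(Q),t')\ge0,$$
where $Q'$ ranges over the descendants of $Q$ that are $p$ generations down. The sum of $G$ over all dyadic cubes of side at most $1$ telescopes and is at most $p$.

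Suppose that $Q$ has side $s\le1$ and $\lambda(Q)\ge t$. The graphs with $m_\gamma(Q)>0$ have weight at least $t/s$. Scale their weight down to exactly $t/s$, and let $\lambda'\le\lambda$ be the resulting mixture. It gives mass at most $t'$ to every dyadic cube of side $2^{-p}s$, while
$$\lambda'(3Q)\ge t/\Lambda\ge(3^d+1)t'.$$
Hence the values of $G$ on the $3^d$ cubes of $3Q$ sum to at least $t'$. There are at most $3^dp/t'$ such cubes $Q$.

(c) Cut each cube $Q_{bt}(x)$ into $\lceil2K\sqrt d\rceil^d$ equal cubes. If $x$ belongs to the set in (c), the piece of $Q_{bt}(x)$ containing it has diameter less than $\rho_t(x)$, and so has mass less than $t$. Now apply (b).

(d) Let $h=d\mu/d\lambda$. For $\mu$-almost every $x$, the ratio $\mu(B)/\lambda(B)$ tends to $h(x)\in(0,\infty)$ as open or closed balls $B$ centered at $x$ shrink. The open ball of radius $\rho_t(x)$ has $\lambda$-mass at most $t$, and the closed one has mass at least $t$. The probability of failure in (d) therefore has limit superior at most $\int\min(1,h/A+e^{-Ah})\,d\mu$. This tends to zero as $A\to\infty$. ∎

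**Lemma 8.** *Fix a Borel function $u:\mathbb R^d\to[0,1]$, a field $w\in C_c^\infty$ with $|w|\le1$, and $L\ge1$. Let $\sigma$ be 1-Lipschitz with $0<\inf\sigma\le\sup\sigma\le r$. If $|\alpha|\le1/2$ and $F:\mathbb R^d\to[0,1]$ is $L$-Lipschitz for $D_\sigma$, then*
$$\Big|\int\big[F(x+\alpha\sigma(x)w(x))-F(x)\big]u(x)\,d\mu(x)\Big|\le\int\big(|\alpha|+5L|w-v|\big)u\,d\mu+o(1),$$
*where $o(1)$ tends to zero with $r$, uniformly in $\sigma$, $\alpha$ and $F$.*

*Proof.* We have $|\nabla F|\le L/(2\sigma)$ Lebesgue almost everywhere. After mollifying $F$ and $\sigma$ and passing to a uniform limit, we may assume that both are smooth and that $|\nabla F|\le L/\sigma$.

For $|s|\le1/2$, put $\Phi_s(x)=x+s\sigma(x)w(x)$ and $f_s=\sigma\cdot(F\circ\Phi_s)$. Since $\sigma\circ\Phi_s\ge\sigma/2$, we have $|\nabla F|\circ\Phi_s\le2L/\sigma$. If $r\|Dw\|_\infty\le1$, then $\|D\Phi_s\|\le2$. Thus $|f_s|\le r$ and $|\nabla f_s|\le5L$. The chain rule gives
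$$w\cdot\nabla f_s=\partial_s\big[(1+s\,w\cdot\nabla\sigma)\,F\circ\Phi_s\big]+s\sigma^2\,(\nabla F\circ\Phi_s)\cdot(Dw)w .$$
The last term is at most $Lr\|Dw\|_\infty$ in absolute value. Integrating in $s$ from $0$ to $\alpha$,
$$F\circ\Phi_\alpha-F=-\alpha\,(w\cdot\nabla\sigma)\,F\circ\Phi_\alpha+\int_0^\alpha w\cdot\nabla f_s\,ds+o(1).$$
Integrate against $u\,d\mu$, write $w=(w-v)+v$, and apply (5). ∎

## Appendix B. Proof of the consistency results

**Proof of Proposition 4.** Fix $\xi\le1/4$ with $1/\xi$ an integer, and partition $[0,1]$ into intervals $I$ of length $\xi$. All statements below hold for large $n$, and the constants in $O(\xi)$ are absolute.

*Step 1: cells.* Take $A$ from Lemma 7(d), and put $t=1/(An)$ and $\rho=\rho_t$. Choose $p$ with $2^{1-p}\sqrt d\le\xi$. For each cube $Q=Q_t(x)$, cut $3Q$ into dyadic cubes whose side is $2^{-p}$ times that of $Q$. Assign each covered point to the smallest of these cubes that contains it.

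By Lemma 7(b), this produces at most $Nn$ disjoint cells of positive diameter, where $N\ge1$ does not depend on $n$. They have the following property:
$$\text{if }|x'-x|\le\rho(x)\le1,\text{ then }x'\text{ lies in a cell of diameter at most }\xi\rho(x).\tag{6}$$

*Step 2: parameters.* Put $\theta=\xi^3/N$ and $K=6/(\xi^2\theta)$. For $k\ge1/\xi$ and $m=\lceil n/k\rceil$, Lemma 7(d) gives
$$\rho_{kt/2}(X)\le\delta_m(X)\le\rho_{A^2kt}(X)$$
with probability at least $1-\xi$. By Lemma 7(c) and $\mu\ll\lambda$, we can fix $k$ so large that $\rho_{kt/2}(X)\ge K\rho(X)$ with probability $1-O(\xi)$. Put $M=4\Lambda A^2k$.

Let $\sigma$ be $\delta_m$ truncated to a deterministic interval $[r_n',r_n]$. Choose $0<r_n'<r_n\to0$ so that $\mathbb P(\sigma(X)\ne\delta_m(X))\to0$. With Lemma 7(a), we obtain that
$$\rho(X)\le\delta_n(X),\qquad K\rho(X)\le\sigma(X)\le M\rho(X)\le1\tag{7}$$
with probability $1-O(\xi)$.

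Finally, put $L=2+2M/\xi$ and choose $w\in\mathcal W$ with
$$|w|\le\xi^2,\qquad\int|\xi^{-2}w-v|\,d\mu\le\frac{\xi}{5L}.$$
In particular, $|w|\ge\xi^2/2$ outside a set of $\mu$-measure $O(\xi)$.

*Step 3: bias.* Condition on the first $m$ observations. Let $(X_0,Y_0)\sim\nu$, let $G$ be an independent standard normal variable, and put
$$\bar X=X_0+G\sigma(X_0)w(X_0).$$
We have $|G|\le1/\xi$ with probability at least $1-\xi$. On this event, apply Lemma 8 to the field $\xi^{-2}w$, with $\alpha=\xi^2G$ and $u(x)=\mathbb P(Y\in I\mid X=x)$.

Use duality for the metric $\min(1,LD_\sigma)$ separately for each $I$, and sum over $I$. This gives a coupling with a pair $(X,Y)\sim\nu$ such that $Y$ and $Y_0$ lie in the same interval and
$$\mathbb E\min\{1,LD_\sigma(X,\bar X)\}=O(\xi).$$
By (3) and (7), with probability $1-O(\xi)$,
$$|X-\bar X|\le\frac{2\sigma(X)}{L-2}\le\xi\rho(X).\tag{8}$$

Suppose that (7) and (8) hold, that $|G|\le1/\xi$, and that $|w(X_0)|\ge\xi^2/2$. Then $\sigma(X)\le2\sigma(\bar X)\le3\sigma(X_0)$. By (6), the point $\bar X$ lies in a cell $H$ with
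$$\operatorname{diam}H\le\xi\rho(X)\le3\sigma(X_0)/K\le\theta\,\sigma(X_0)|w(X_0)|.\tag{9}$$

*Step 4: variance.* Let $\beta_x=N(x,\sigma(x)^2w(x)w(x)^{\mathsf T})$. For each cell $H$ and interval $I$, define
$$Z_{H,I}(x,y)=\beta_x(H)\,\mathbf 1\{y\in I\}\,\mathbf 1\{\operatorname{diam}H\le\theta\sigma(x)|w(x)|\}.$$
The standard normal density is at most $1$, so $0\le Z_{H,I}\le\theta$.

Let $z_{H,I}=\int Z_{H,I}\,d\nu$, and let $\hat z_{H,I}$ be the average of $Z_{H,I}$ over the observations $m+1,\dots,n$. We have $\sum z_{H,I}\le1$, and (9) gives $\mathbb E\sum z_{H,I}\ge1-O(\xi)$. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{H,I}|\hat z_{H,I}-z_{H,I}|\le\mathbb E\sum_{H,I}\sqrt{\frac{\theta z_{H,I}}{n-m}}\le\sqrt{\frac{\theta Nn}{\xi(n-m)}}=O(\xi).$$

Put $\tilde\nu=(n-m)^{-1}\sum_{i>m}\beta_{X_i}\otimes\delta_{Y_i}$. Given the sample, we can couple $(\hat X,\hat Y)\sim\tilde\nu$ with $(\bar X,Y_0)$ so that they lie in the same set $H\times I$ with probability at least $\sum\min(\hat z_{H,I},z_{H,I})$. This sum has expectation $1-O(\xi)$.

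Glue this coupling to that of Step 3. The pair $(X,Y)$ still has law $\nu$ given the sample, so (7) still applies. By (7), (8) and (9), with probability $1-O(\xi)$,
$$|X-\hat X|\le2\xi\delta_n(X),\qquad|Y-\hat Y|\le\xi .$$
Hence $\mathbb EW_n(\tilde\nu,\nu)=O(\xi)$. The expected total variation distance between $\tilde\nu$ and $\nu_n^{k,w}$ is at most $m/n+o(1)=O(\xi)$. Since $\xi$ is arbitrarily small, the proposition follows. ∎

**Proof of Proposition 5.** Let $c_j$ be the criterion in step 3 of Section 5.3, and let $\hat\jmath$ be the selected index. Let $\Delta$ be the largest deviation, over $\mathcal G$, between the average on the last $n-n'$ observations and the integral under $\nu$. These observations are independent of $\mathcal G$, and $|\mathcal G|\le n^2$. Hoeffding's inequality therefore gives $\mathbb E\Delta\to0$. For each $j\le n$,
$$W_{n'}(\nu^{(\hat\jmath)},\nu^{(j)})\le c_{\hat\jmath}+c_j+\frac1n\le2W_{n'}(\nu^{(j)},\nu)+2\Delta+\frac1n .$$
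The triangle inequality and Proposition 4 give $\mathbb EW_{n'}(\nu^{(\hat\jmath)},\nu)\to0$.

By exchangeability, $\delta_n(X)=\delta_{n'}(X)$ with probability at least $n'/n$. On this event, (3) gives $D_{\delta_n}(X,\cdot)\le2D_{\delta_{n'}}(X,\cdot)$. Finally, $\nu_n$ and $\nu^{(\hat\jmath)}$ differ by at most $1-n'/n$ in total variation. ∎

**Proof of Theorem 1.** Fix $a,\eta>0$, and let $p_n$ be the probability in (2). Given the sample, take any coupling of $(X,Y)\sim\nu$ and $(\hat X,\hat Y)\sim\nu_n$. The two losses differ by at most $4a$ unless $|Y-\hat Y|>a$, or $|X-\hat X|>\eta\delta_n(X)$, or the event in (2) occurs. By (3) and Markov's inequality,
$$\mathbb E|\hat\varepsilon_n-\varepsilon_n|\le4a+p_n+\Big(\frac1a+\frac{2(1+\eta)}{\eta}\Big)\mathbb EW_n(\nu_n,\nu).$$
Let $n\to\infty$, then $\eta\to0$, then $a\to0$. ∎

**Proof of Theorem 2.** Necessity is Proposition 3. Bi-Lipschitz homeomorphisms preserve purely unrectifiable sets and Lebesgue null sets, so both conditions pass from $\mu$ to every marginal in $\mathcal D(\mu)$. Sufficiency in (a) is then Theorem 1.

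Sufficiency in (b) is the classical argument. Let $X$ have density $p$, and use $K_i=h^2I_d$ with $h=n^{-1/(2d)}$. Write $\varphi_h$ for the density of $N(0,h^2I_d)$. For $U\in\{1,Y\}$, put
$$\hat p_U=\frac1n\sum_iU_i\varphi_h(\cdot-X_i),\qquad p_U=\mathbb E[U\mid X=\cdot\,]\,p .$$
For every predictor,
$$|\hat\varepsilon_n-\varepsilon_n|\le\Big|\frac1n\sum_iY_i^2-\mathbb EY^2\Big|+2\|\hat p_Y-p_Y\|_1+\|\hat p_1-p_1\|_1 .$$
We have $\mathbb E\hat p_U\to p_U$ in $L^1$ and $\int\operatorname{Var}\hat p_U=O(1/(nh^d))\to0$. Use the Cauchy–Schwarz inequality inside a large ball, and the bound $\mathbb E|\hat p_U-\mathbb E\hat p_U|\le2\mathbb E\hat p_U$ outside it. This gives $\mathbb E\|\hat p_U-p_U\|_1\to0$. ∎

## Appendix C. Proof of the impossibility results

Here $\mu$ is nonatomic, $E\subset\operatorname{supp}\mu$ is compact with $\mu(E)>0$, and $c>0$ depends only on $d$. We first find balls that the sample often misses narrowly. We then distort $\mu$ inside such balls, at infinitely many scales.

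**Lemma 9.** *Let $U\supset E$ be open. For all large $n$ there are finitely many disjoint balls $B(x_i,3r_i)\subset U$, with $\max_ir_i\to0$ as $n\to\infty$, that have the following properties.*

*(a) The masses $m_i=\mu(B(x_i,r_i/2))$ are positive, and $\sum_im_i\ge c\,\mu(E)$.*

*(b) For each $i$, with probability at least $c$, a sample of size $n$ from $\mu$ misses $B(x_i,3r_i)$ and meets $B(x_i,36r_i)$. In that case we call $i$ active.*

*Proof.* Let $\varrho_l(x)=\inf\{r:\mu(B(x,r))\ge l/n\}$ for $l=2,\dots,6$. These functions are positive and 1-Lipschitz, and they tend to zero uniformly on $E$. For $l=2,\dots,5$, let $G_l$ be the set of points within distance $\max_E\varrho_5$ of $E$ at which $\varrho_{l+1}\le6\varrho_l$. We claim that some $G_l$ has mass at least $c\,\mu(E)$.

Take $x\in E\setminus(G_3\cup G_4\cup G_5)$, and write $s_l=\varrho_l(x)$. Let $y$ satisfy $u=|y-x|\in[s_4,s_5]$. The interval $[2u/3,4u/3]$ lies in $(s_3,s_5)$ or in $(s_4,s_6)$, so $\mu(B(y,u/3))<2/n$. Therefore $\varrho_2(y)\ge u/3$, while $\varrho_3(y)\le u+s_3\le2u$. Thus $y\in G_2$.

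These points $y$ have total mass at least $1/n$, and $\mu(B(x,s_5))<6/n$. So $G_2$ carries at least a sixth of the mass of $B(x,s_5)$. The Besicovitch covering theorem proves the claim.

Fix such an $l$ and write $\varrho=\varrho_l$. Choose a maximal, necessarily finite, set of points $x_i\in G_l$ with
$$|x_i-x_{i'}|\ge\min(\varrho(x_i),\varrho(x_{i'}))/12\qquad(i\ne i').$$
Put $r_i=\varrho(x_i)/6$. The balls $B(x_i,r_i/2)$ cover $G_l$.

If two balls $B(x_i,3r_i)$ meet, the ratio of their radii lies in $[1/3,3]$. Each ball therefore meets boundedly many others, and they split into boundedly many disjoint families. Keep the family with the largest $\sum m_i$, and discard the balls with $m_i=0$. This gives (a). The probability in (b) is at least $(1-l/n)^n-(1-(l+1)/n)^n$, which has a positive limit. ∎

**Lemma 10.** *Fix a coordinate vector $e$ and $0<\eta\le1/2$. Suppose there are open sets $\mathbb R^d=U_1\supset U_2\supset\cdots\supset E$, integers $n_1<n_2<\cdots$, numbers $M_j$, and a constant $c_1>0$ as follows. At each stage $j$ there are balls as in Lemma 9 for $(U_j,n_j)$, with $r_i\le2^{-j}$, and Lipschitz functions $\phi_i,\chi_i$ such that:*

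*(i) $\phi_i$ vanishes outside $B(x_i,r_i)$ and $|\phi_i|\le r_i/2$. Lebesgue almost everywhere, $|\nabla\phi_i|\le\eta/2$ on $\mathbb R^d$ and $|\nabla\phi_i|\le2^{-j}\eta/2$ on $U_{j+1}$.*

*(ii) $\chi_i$ takes values in $[0,1]$, vanishes outside $B(x_i,3r_i)$, and is $M_j/r_i$-Lipschitz.*

*(iii) We have*
$$\int\inf_{s,s'\in[1/2,2]}\Big[\chi_i(x+s\phi_i(x)e)^2-\chi_i(x-s'\phi_i(x)e)^2\Big]d\mu(x)\ge c_1m_i .$$

*Then the conclusion of Proposition 3 holds with a rule whose roughness is at most $120M_j$ at $n=n_j$ and zero at all other $n$.*

*Proof.* Give the balls of different stages different indices. For signs $\omega_i\in\{\pm1\}$, define
$$f=\sum_i\omega_i\phi_i,\qquad T(x)=x+f(x)e .$$
The series, summed by stages, converges uniformly.

Consider a partial sum and a point $x$, and let $j$ be the last stage in the sum with $x\in U_j$. Later stages vanish near $x$. At almost every $x$, stage $j$ contributes at most $\eta/2$ to the gradient, and so do the earlier stages together. Hence $f$ is $\eta$-Lipschitz, and the same holds with any one stage omitted. In particular, $T$ is a bi-Lipschitz homeomorphism.

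Fix $j$, and let $T_0$ be the map obtained by omitting stage $j$. Along each line parallel to $e$, its slopes lie in $[1/2,3/2]$. Therefore, on each ball $B(x_i,r_i)$ of stage $j$,
$$T_0^{-1}T(x)=x+\omega_i\,s\,\phi_i(x)e\in B(x_i,2r_i),\tag{10}$$
where $s\in[1/2,2]$ depends only on $x$, $\omega_i$ and $T_0$. Outside these balls, $T_0^{-1}T$ is the identity.

For fixed signs, we define two rules. At $n=n_j$, they use the points $X_l^0=T^{-1}(X_l)$ to determine the active indices of stage $j$, and output
$$\psi^\pm=\sum_{i\text{ active},\ \omega_i=\pm1}\chi_i\circ T_0^{-1}.$$
At other sample sizes they output zero. By (10), both predictors vanish on the sample. The summands have disjoint supports. On the support of the summand with index $i$, we have $\delta_n\le r_i/2+\frac32\cdot39r_i\le60r_i$. Since $T_0^{-1}$ is 2-Lipschitz, the roughness is at most $120M_j$.

Now draw the signs independently and uniformly, draw the $X_l^0$ independently from $\mu$, and set $Y_l=0$. Flip the signs of all active indices of stage $j$. This operation preserves the joint law of the signs and the points $X_l^0$. It leaves $T_0$ and the observed sample unchanged, and it exchanges $\psi^+$ and $\psi^-$.

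The estimator thus receives the same input from the rule $+$ before the flip as from the rule $-$ after it. By (10) and (iii), the two true errors differ by at least
$$c_1\sum_{i\text{ active},\ \omega_i=1}m_i .$$
By Lemma 9, this has expectation at least $c_2=c_1c^2\mu(E)/2$.

Let $q_j^\pm(\omega)\in[0,1]$ be the mean absolute estimation errors of the two rules at $n_j$. We have shown that $\mathbb E_\omega(q_j^++q_j^-)\ge c_2$ for every $j$. The reverse Fatou lemma yields one sequence of signs with $\limsup_j(q_j^++q_j^-)\ge c_2$. For these signs, the estimator is inconsistent for one of the two rules. ∎

**Proof of Proposition 3(a).** Choose $E$ purely unrectifiable, and let $e$ be any coordinate vector.

*Step 1: flattening near $E$.* Fix $\theta\in(0,1)$. Let $V_l$ be the open $1/l$-neighborhood of $E$. Let $d_l$ be the path metric in which length is weighted by $\theta$ inside $V_l$ and by $1$ outside. Then $d_l(x,x')\le|x-x'|$, and we claim that the difference tends to zero uniformly.

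Suppose not. Then for some $\xi>0$ and infinitely many $l$ there is a curve whose weighted length is smaller, by at least $\xi$, than the distance between its endpoints. Trimming the curve, we may assume that its endpoints lie in $\overline{V_l}$. Its Euclidean length is then at most $(\operatorname{diam}E+2)/\theta$.

By the Arzelà–Ascoli theorem, a subsequence of these curves converges uniformly to a Lipschitz curve, with endpoints $x$ and $x'$. By lower semicontinuity of length, the part of the limit outside any fixed $\overline{V_l}$ has length at most $|x-x'|-\xi$. So does the part outside $E$. But the limit curve meets $E$ in a set of length zero, a contradiction.

*Step 2: the stages.* Given $U_j$, choose $n_j$ large and take the balls of Lemma 9. Apply the claim with $\theta=2^{-j}$. Choose $l$ so that $V_l\subset U_j$ and $d_l(x,x')\ge|x-x'|-\min_ir_i/4$ for all $x,x'$. Put $U_{j+1}=V_l$ and
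$$\phi_i(x)=\frac\eta2\Big(\frac{3r_i}4-d_l(x,x_i)\Big)_+,\qquad\chi_i(x)=\frac{3+e\cdot(x-x_i)/r_i}{6}\,\kappa_i(x),$$
where $\kappa_i(x)=\min\{1,(3-|x-x_i|/r_i)_+\}$.

Conditions (i) and (ii) hold with $M_j=2$. On $B(x_i,2r_i)$ we have $\partial_e(\chi_i^2)\ge1/(18r_i)$, and on $B(x_i,r_i/2)$ we have $\phi_i\ge\eta r_i/8$. Since $\phi_i\ge0$, condition (iii) holds with $c_1=\eta/144$. Lemma 10 completes the proof. ∎

**Proof of Proposition 3(b).** We use Corollary 1.12 of De Philippis and Rindler (2016), which states the following. Let $J_1,\dots,J_d$ be finite $\mathbb R^d$-valued measures whose divergences are finite measures. Suppose that a finite measure $\mu'$ satisfies $\mu'\ll|J_i|$ for all $i$, and that the vectors $dJ_i/d|J_i|$ span $\mathbb R^d$ at $\mu'$-almost every point. Then $\mu'$ has a Lebesgue density.

*Step 1: small functions with a nonzero limiting gradient.* Suppose that for every coordinate $i$ and every $\xi>0$ there is a constant $C_\xi$ with
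$$\Big|\int\partial_ih\,d\mu\Big|\le\xi\|\nabla h\|_\infty+C_\xi\|h\|_\infty\qquad\text{for all }h\in C_c^\infty.$$
By the Hahn–Banach and Riesz theorems, there are vector measures $R_i$ of total variation at most $\xi$ such that the divergence of $J_i=e_i\mu-R_i$ is a finite measure.

On a set of $\mu$-measure at least $1-2d\xi$ we have $\sum_i|dR_i/d\mu|\le1/2$, so the vectors $dJ_i/d\mu$ are linearly independent there. By the quoted result, the restriction of $\mu$ to this set has a density. Letting $\xi\to0$ contradicts the hypothesis.

Hence there are a coordinate vector $e$ and smooth functions $h_l$ with $\|h_l\|_\infty\to0$, $|\nabla h_l|\le1$ and $\inf_l\int\partial_eh_l\,d\mu>0$. By weak compactness in $L^2(\mu)$ and Mazur's lemma, we may assume that $\nabla h_l$ converges $\mu$-almost everywhere to a field $g$. By Egorov's theorem, we can choose $E$ and $c_0>0$ so that on $E$ the convergence is uniform and $e\cdot g\ge2c_0$.

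*Step 2: the stages.* Fix two smooth 1-periodic functions $\alpha$ and $\beta$ as follows. The function $\alpha$ is not identically zero, vanishes outside $\mathbb Z+[-1/8,1/8]$, and satisfies $0\le\alpha\le1/16$ and $|\alpha'|\le1$. The function $\beta$ takes values in $[0,1]$, and $\beta(t)=1/2+t$ for $|t|\le1/4$.

Given $U_j$, put $\theta=2^{-j}$ and $M_j=1+\|\beta'\|_\infty/\theta$. Choose a member $h$ of the sequence $(h_l)$ with $|\nabla h-g|<\min(\theta,c_0)$ on $E$. Apply Lemma 9 inside $U_j\cap\{\partial_eh>c_0\}$, with $n_j$ so large that $r_i\le2^{-j}$ and $L_{n_j}\ge120M_j$.

Let $\zeta_i$ be a smooth $[0,1]$-valued cutoff that equals $1$ on $B(x_i,r_i/2)$, is supported in $B(x_i,r_i)$, and satisfies $|\nabla\zeta_i|\le3/r_i$. Put $t_i(x)=h(x)/(\theta r_i)+b_i$. By averaging over the phase $b_i\in[0,1]$, we can choose it so that
$$\int\zeta_i\,\alpha(t_i)\,d\mu\ge m_i\int_0^1\alpha .$$
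With $\kappa_i$ as in the proof of part (a), define
$$\phi_i^0=\frac\eta6\,\theta r_i\,\zeta_i\,\alpha(t_i),\qquad\chi_i=\beta(t_i)\,\kappa_i .$$
Then (ii) holds.

If $\phi_i^0(x)>0$, then $t_i(x)$ is within $1/8$ of an integer. It remains within $1/4$ of that integer under displacements of length at most $2\phi_i^0(x)$. Along these displacements, $\partial_e(\chi_i^2)\ge c_0/(2\theta r_i)$. Thus $\phi_i^0$ satisfies (iii) with the constant $2c_1$, where
$$c_1=\frac{c_0\eta}{24}\int_0^1\alpha .$$

It remains to cancel the gradient near $E$. Put
$$\phi_i=\phi_i^0-\frac\eta6\,\zeta_i\,\alpha'(t_i)\,h_l .$$
As $l\to\infty$, the function $\phi_i$ tends to $\phi_i^0$ uniformly, and, also uniformly,
$$\nabla\phi_i=\frac\eta6\Big[\zeta_i\,\alpha'(t_i)(\nabla h-\nabla h_l)+\theta r_i\,\alpha(t_i)\nabla\zeta_i\Big]+o(1).$$
The bracket has norm at most $2+\theta$ everywhere and at most $2\theta+o(1)$ on $E$.

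There are finitely many indices $i$ at this stage, so we can fix $l$ large enough that, for all of them, $|\phi_i|\le r_i/2$, condition (iii) holds with the constant $c_1$, and $|\nabla\phi_i|\le\eta/2$ everywhere. We can also ensure that $|\nabla\phi_i|<\theta\eta/2$ on $E$. By continuity, this last bound holds on an open set $U_{j+1}$ with $E\subset U_{j+1}\subset U_j$. This gives (i), and Lemma 10 completes the proof. ∎
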